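# A Short Soundness Proof for Gradually Verifying Unfolding Expressions & Terminating Pure Functions, with Corrected Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolding expressions and pure functions let a specification read heap locations whose ownership is stated elsewhere. Torek et al. gave symbolic execution rules for both in Gradual Viper. They state soundness as two progress theorems and a preservation theorem, resting on more than fifty lemmas. We show that this statement is false for the rules as printed. We make three corrections, complete one partial definition, and prove the three theorems for the whole language from seven lemmas. We assume that function preconditions are not cyclic, and that a function whose precondition holds is framed, terminates and meets its postcondition. The proof is short because, when a formula is known to hold and be framed at run time, everything the verifier learns from it along the actual path is true. Separation matters only for justifying run-time checks, and that argument never enters a function body or meets a recursion cut-off.

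## 1 Introduction

In implicit dynamic frames [9], an assertion may read a field only when ownership of that field is available. Two constructs of Viper [7] make this discipline modular. The expression `unfolding p(ē) in e₀` evaluates `e₀` with the fields owned by a predicate instance. A *pure function* names a heap-dependent expression and states the ownership it needs in a precondition.

Gradual verification [1, 13] admits imprecise specifications $?*\phi$, and replaces the proofs that imprecision prevents by run-time checks. Gradual Viper implements it by symbolic execution [3]. Zimmerman et al. [14] formalized the core of that verifier and proved it sound. Torek et al. [12] added the two constructs above. In their system, evaluating an expression may produce or consume a formula and conversely, so lemmas that used to be independent become mutually recursive.

This paper gives a shorter proof. The soundness statement of [12] cannot be proved exactly as printed, because it has counterexamples, so we prove it for corrected rules. Our contributions are:

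- Three counterexamples to the printed rules, each with a local correction.
- Two explicit conditions on functions. The first spells out a well-formedness clause of [12], including termination. The second, acyclicity of preconditions, is added. Examples show that neither can be dropped.
- A self-contained proof of progress and preservation for the corrected rules under these conditions. It keeps the language, run-time semantics and valid states of [12], including recursive predicates, recursive functions and imprecision.

## 2 Gradual Viper Semantics

Appendices A–C define the system. This section explains where it departs from [12]. In the examples, `C` is a struct with one integer field `v`.

### 2.1 Representation

A symbolic state $\sigma$ consists of:

- an imprecision flag $\iota$, a path condition $g$ and a store $\gamma$;
- a precise heap $P$, whose chunks describe disjoint memory;
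- an optimistic heap $O$, whose chunks may overlap;
- a visited set $W$ of predicate and function names, used to cut off recursion.

Before each statement the verifier computes a *guard*. It consists of a path condition, the checks to perform on that path, and the permissions to withhold from a callee.

### 2.2 Static Semantics for Formulas

Symbolic evaluation branches at `&&` and `||`. The consume rules of [12] discard the state that evaluation returns, and the branch condition with it. Consider the program

```
assert (false && true)
```

SEvalAndB assumes the left operand and returns `true`. SConsumeValue forgets the assumption and succeeds. The resulting guard has a true path condition and no checks, yet execution is stuck. This refutes the first progress theorem, although a different guard does reject the program. The function rules and the loop guard forget branch conditions in the same way.

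**(C1)** *Every rule keeps the conjuncts that its premises add to the path condition.*

### 2.3 Static Semantics for Unfolding Expressions

The printed rules evaluate `e₀` with `p` still in the visited set. An inner unfolding of `p` is then cut off, and its expression is never inspected.

```
p(int n) = true
int m(C x) requires true ensures true
  { fold p(0); fold p(1);
    result = unfolding p(0) in unfolding p(1) in x.v }
x = alloc(C); y = m(x)
```

This program verifies with no checks at all. It gets stuck because `m` does not own `x.v`. The worked examples of [12] reset the visited set, and we follow them.

**(C2)** *The inner expression of an unfolding is evaluated with the original visited set.*

### 2.4 Static Semantics for Pure Functions

At a cut-off call, SEvalFunctionImplicit adds optimistic chunks for the fields mentioned in the postcondition, and emits checks for them. But produce discards checks. Let `A` abbreviate `(true || x.v == 0)`, and adopt (C1).

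```
bool h(bool b, C x) requires A ensures result && A { b || h(true, x) }
int m(C x) requires h(false, x) ensures true { result = x.v }
x = alloc(C); y = m(x)
```

The caller passes its only check, which is ownership of `x.v`. The precondition of `m` has an empty footprint, so `m` receives no permissions. Every entry state of `m` with a satisfiable path condition has gone through the cut-off call, and so holds a chunk for `x.v`. The state after the call is therefore not valid, and preservation fails.

**(C3)** *A cut-off function call adds no chunks for its postcondition.*

The translation of postconditions into symbolic terms in [12] is also partial. It has no case for calls, and it reads fields from a snapshot that is not defined for conditional formulas. Appendix C gives a total translation, $\mathrm{ax}$. The proof uses only that it preserves values.

We require two things of functions.

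**(F1)** *Whenever $\mathrm{pre}(F)$ holds, $\mathrm{body}(F)$ is framed and has a value, and $\mathrm{post}(F)$ evaluates to true with that value as `result`.*

**(F2)** *Functions can be numbered so that $\mathrm{pre}(F)$ mentions only functions with smaller numbers than $F$.*

Condition (F1) is our reading of the last clause of Definition 1 in [12]. Lemma 1 there uses framing in this sense, and the valuation of a cut-off call there presupposes a value. Termination is needed: if `F()` has body `F()` and a trivial contract, then `y = F()` has no checks and no step. So is (F2): if `F()` requires `? * F()`, then `y = F()` has no guard.

Condition (F1) applies to imprecise preconditions too. It excludes the illustrations in Section 3.3 of [12], whose bodies read fields that only `?` could supply. Soundness fails if such functions are admitted, even after (C1)–(C3):

```
int get(C x) requires ? * true ensures true { x.v }
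q(C x) = get(x) == 0
x = alloc(C); y = get(x); fold q(x); x.v = 1; assert q(x)
```

The first call makes the state imprecise, and the checks for that call and for the fold pass. The assignment keeps the chunk for `q(x)`. The final assertion is false and has no check.

### 2.5 Correspondence

A *valuation* $V$ maps symbols to concrete values. Given a run-time state, each fresh symbol in a derivation has an intended value, such as the contents of the field it stands for. Extending $V$ by these values gives the *corresponding valuation* of the derivation.

We call a derivation *faithful* if every branch condition it chooses is true under that valuation. A faithful derivation follows the path that the program actually takes.

## 3 Soundness

The theorems use the following notation, defined fully in the appendices.

- $\Gamma$ is a run-time state and $\Sigma$ is a verification state.
- $\Sigma\rightharpoonup\sigma',R,\Theta$ is a guard, with final state $\sigma'$, checks $R$ and withheld permissions $\Theta$.
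- $|\Theta|$ is the set of locations that $\Theta$ denotes, called the *exclusion frame*.
- $\Gamma$ is *validated* by $\Sigma$ and $V$ if each stack frame corresponds to a reachable point of verification, with $\Sigma$ and $V$ describing the top frame.

All three theorems concern the corrected rules and a well-formed program satisfying (F1) and (F2).

**Theorem 1 (Progress, part 1).** *Let $\Gamma$ be validated by $\Sigma$ and $V$. Let $\Sigma\rightharpoonup\sigma',R,\Theta$ have corresponding valuation $V'$. If $g(\sigma')$ is true and $R$ holds under $V'$, then $\Gamma$ has a step with exclusion frame $|\Theta|$.*

**Theorem 2 (Progress, part 2).** *Let $\Gamma\ne\mathsf{final}$ be validated by $\Sigma$ and $V$. There is a faithful guard $\Sigma\rightharpoonup\sigma',R,\Theta$. If $R$ holds under its corresponding valuation, then $g(\sigma')$ is true under that valuation.*

**Theorem 3 (Preservation).** *Under the hypotheses of Theorem 1, if $\Gamma$ is reachable and steps to $\Gamma'$ with exclusion frame $|\Theta|$, then $\Gamma'$ is valid.*

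In [12], the second theorem assumes that $R$ holds before it introduces $R$. We read this as a condition on the guard obtained. Some condition is needed, since `assert false` in an imprecise state makes every guard's path condition false. Reachability in Theorem 3 is present in the appendix version of [12], as a premise of the rule ExecStep.

The proof is in Appendix D. Call an expression *safe* if it is framed at run time, and a formula *safe* if it holds and is framed. There are three ideas.

1. **Safety is inherited.** Expressions, formulas and the bodies they refer to form one graph. Safety passes along its edges, and a footprint is a set of reachable locations. This gives the facts about run-time semantics without mutual induction.
2. **Safe inputs yield only true facts.** On a safe input, a faithful derivation creates only true chunks and assumes only true terms. This needs neither separation nor checks. It therefore does not matter how a rule saves, merges or restores heaps.
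3. **Checks imply safety.** This needs separation, but only while the visited set is empty. Predicate bodies and function bodies are already known to be safe when the verifier reaches them, so the second idea covers them.

One case analysis of statements then gives all three theorems.

## 4 Related Work

The formal system and the form of the theorems are due to Zimmerman et al. [14] and Torek et al. [12]. So are exclusion frames, valid states, and the treatment of separating conjunction in our Lemma 6. Our Lemma 7 follows their case analysis. The system of [14] has neither new construct and evaluates expressions inside formulas without branching, so our counterexamples do not concern it.

Lemmas 26 and 28 of [12] already distinguish evaluation justified by checks from evaluation justified by run-time facts. Both carry the full correspondence, including separation. We drop separation from the second and state it for all operations at once. We also construct derivations by a purely syntactic argument.

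Valuations come from Khoo et al. [6]. Letting a concrete execution select the symbolic path is the idea of concolic testing [4]. Lemma 1 is a locality property of the kind familiar from separation logic [8].

Summers and Drossopoulou [10] relate the isorecursive and equirecursive readings of recursive definitions. Featherweight VeriFast [5], Dardinier et al. [2] and Tamil Kumaran et al. [11] prove soundness of symbolic execution based on produce and consume. None of these treats imprecise specifications.

## 5 Future Work

Admitting function bodies that rely on `?` for ownership needs further changes to the rules, as the last example of Section 2.4 shows. The proof here has not been mechanized, and we have not tested whether the counterexamples affect the implementation.

## 6 Conclusion

With three corrections and a total translation of postconditions, the rules of [12] are sound for well-formed programs satisfying (F1) and (F2). Treating the truth of chunks apart from their disjointness reduces the proof to seven lemmas.

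## A Grammar

```
e ::= l | x | e.f | e ⊕ e | !e | e && e | e || e
    | unfolding p(ē) in e | F(ē)
φ ::= e | acc(e.f) | p(ē) | φ * φ | if e then φ else φ
ψ ::= φ | ? * φ
s ::= skip | s; s | x = e | x.f = e | x = alloc(S) | x = m(ē)
    | assert φ | fold p(ē) | unfold p(ē)
    | if e then s else s | while e invariant ψ do s
```

Here $l$ is a literal and $\oplus$ is addition, subtraction or a comparison. A program declares structs, predicates $p$, functions $F$, methods $m$ and a main statement. Function bodies and function postconditions are expressions. We write $\bar x$ for the parameters of the declaration under discussion. Sequencing is associative, and statements being executed end in `skip`.

A program is *well-formed* if:

- it is typed, initializes variables before use, and assigns to no parameter;
- the free variables of each declaration are its parameters, together with `result` in postconditions;
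- predicate bodies, preconditions, method postconditions and invariants are specifications (Appendix B.1).

Heaps, environments and valuations respect types.

## B Run-time Semantics

### B.1 Evaluation, Assertions & Framing

A *location* is a pair of a reference and a field. A heap $H$ is a total map from locations to values, and a permission set $\alpha$ is a set of locations. An environment $\rho$ gives values to variables, arbitrary ones if they are uninitialized. The judgements below are inductive. Bodies and contracts are always read with $\bar x$ bound to the values of the arguments.

Evaluation is deterministic, and `&&` and `||` short-circuit. A field access reads $H$. An unfolding has the value of its inner expression, and a call has the value of its body.

A formula *holds* in $(H,\alpha)$ as follows.

- $e$ holds if it evaluates to true, and $\mathrm{acc}(e.f)$ holds if the location of $e.f$ is in $\alpha$.
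- $p(\bar e)$ holds if its body does, and a conditional holds if the selected branch does.
- $\phi_1*\phi_2$ holds if the $\phi_i$ hold in disjoint subsets of $\alpha$.
- $?*\phi$ holds if $\phi$ holds and is e-framed.

An expression is *framed* in $(H,\alpha)$ as follows.

- Literals and variables are framed. An operation is framed if the operands it evaluates are.
- $e.f$ is framed if $e$ is framed and the location of $e.f$ is in $\alpha$.
- `unfolding p(ē) in e₀` is framed if $p(\bar e)$ holds and is i-framed, and $e_0$ is framed.
- $F(\bar e)$ is framed if the $\bar e$ are framed, and $\mathrm{pre}(F)$ holds and is i-framed.

A formula is *i-framed* if its expressions, receivers, arguments and conditions are framed, following the selected branch of each conditional. It is *e-framed* if, in addition, the bodies of its predicate instances are e-framed. Both notions ignore a leading $?$.

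A *specification* is a formula that is imprecise, or is i-framed whenever it holds.

### B.2 Footprints

A *node* is an expression or formula together with an environment. Its *children* in $H$ are its immediate subterms, with these adjustments:

- A short-circuited operand or an unselected branch is not a child.
- The formulas $e$ and $\mathrm{acc}(e.f)$ have the expression $e$ as their child.
- The children of an unfolding are $p(\bar e)$ and $e_0$.
- $p(\bar e)$ also has the child $\mathrm{body}(p)$, and $F(\bar e)$ also has $\mathrm{pre}(F)$ and $\mathrm{body}(F)$.

The nodes $e.f$ and $\mathrm{acc}(e.f)$ carry the location $(v,f)$, where $v$ is the value of $e$. The *exact footprint* $\lfloor n\rfloor_H$ is the set of locations carried by $n$ and its descendants. This is the least solution of the footprint equations in [12].

A formula is *completely precise* if unrolling its predicate instances never meets a $?$. The *maximal footprint* $\max(\psi,\alpha)$ is $\lfloor\psi\rfloor_H$ if $\psi$ is completely precise, and $\alpha$ otherwise.

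### B.3 Execution

A state is $\mathsf{init}$, $\mathsf{final}$, or a heap with a stack of frames $(\alpha,\rho,s)$. From $\mathsf{init}$, execution starts the main statement with no permissions. With exclusion frame $X$, the first statement of the top frame acts as follows.

- `fold`, `unfold` and a non-final `skip` do nothing.
- Assignments and `if` act as usual, provided their expression is framed and has a value. A field assignment also needs its target in $\alpha$.
- `alloc` creates a fresh object with default fields and adds their locations to $\alpha$.
- `assert φ` requires $?*\phi$ to hold.
- A call requires framed arguments with values, and $\psi=\mathrm{pre}(m)$ to hold in $\alpha\setminus X$. It pushes a frame for the body and moves $\max(\psi,\alpha\setminus X)$ to it.
- A loop requires a framed condition with a value, and its invariant $\psi$ to hold in $\alpha\setminus X$. If the condition is false, the loop is skipped. Otherwise it pushes a frame for the body with the same environment and moves $\max(\psi,\alpha\setminus X)$ to it.

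A suspended frame keeps the call or loop at its head. When only `skip` remains in the top frame, the postcondition or invariant $\psi$ must hold in $\alpha$. The frame is then popped, and $\max(\psi,\alpha)$ is added to the frame below. A call stores `result` and is finished. A loop adopts the popped environment and is tried again. If there is no frame below, the next state is $\mathsf{final}$.

## C Symbolic Execution

We present the inference rules of [12] as nondeterministic procedures acting on a state and a set $R$ of checks. A *run* is a derivation. The changes of Section 2 are included.

We read evident misprints as the proofs in [12] do. In particular:

- SProduceIfB and SGuardAssign return their last state, and field lookup follows evaluation of the receiver.
- SConsumeAccOptimistic searches $O$.
- SExecAssignField extends the heap left by consume, and SExecAlloc binds its variable.
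- Parameters are bound wherever a body or contract is interpreted.

A failing rule adds $\bot$ to $R$ instead of replacing $R$. The set is unsatisfiable either way.

### C.1 Definitions

Terms are built from symbols, literals and operators. We write $g\Rightarrow t$ if every valuation satisfying $g$ satisfies $t$.

A *chunk* is $\langle f,t,u\rangle$ or $\langle p,\bar t\rangle$, and its *permission* is $\langle f,t\rangle$ or $\langle p,\bar t\rangle$. It *matches* a permission with the same name if $g$ implies that their receivers or arguments are equal. A *check* is a term, a permission, $\mathrm{sep}(\Theta_1,\Theta_2)$ for sets of permissions $\Theta_i$, or $\bot$.

The procedures use these primitives.

- **assume** $t$ conjoins $t$ to $g$.
- **split** $t$ either assumes $t$ and answers yes, or assumes $!t$ and answers no.
- **demand** $r$ **then** $U$ emits the check $r$ and performs $U$ if $\iota$ is set. Otherwise it emits $\bot$.
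- **fresh**$[v]$ returns a new symbol.

The annotation $v$ is invisible to the verifier. It is the value that the corresponding valuation gives the symbol. If $v$ is undefined, any value of the right type is used. A run is faithful if every term assumed by a split is true under this valuation.

"Under $\bar x\mapsto\bar t$" and "visiting $p$" denote changes to $\gamma$ and $W$ that are undone afterwards. An input processed with store $\gamma$ is interpreted in the environment $V\circ\gamma$. Evaluation *on a copy* keeps only the returned term and the changes to $g$ and $R$.

### C.2 Evaluation

The procedure $\mathrm{eval}(e)$ returns a term. Operands are evaluated left to right.

**E1.** Literals, `!` and $\oplus$ are translated directly, and $x$ returns $\gamma(x)$.

**E2.** For `e₁ && e₂`, let $t=\mathrm{eval}(e_1)$ and split $t$. Return $\mathrm{eval}(e_2)$ on yes and $t$ on no. The case of `||` is dual.

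**E3.** For $e.f$, let $t=\mathrm{eval}(e)$. If a chunk $\langle f,t',u\rangle$ of $P$, or failing that of $O$, matches $\langle f,t\rangle$, return $u$. Otherwise let $u=\mathrm{fresh}[H(Vt,f)]$, demand $\langle f,t\rangle$ then add $\langle f,t,u\rangle$ to $O$, and return $u$.

**E4.** For `unfolding p(ē) in e₀`, let $\bar t=\mathrm{eval}(\bar e)$ and save the heaps as $P_0,O_0$.

- *If $p\notin W$:* consume $p(\bar e)$. Produce $\mathrm{body}(p)$ under $\bar x\mapsto\bar t$, visiting $p$. Let $t_0=\mathrm{eval}(e_0)$ and set $P:=P_0$. If $\iota$ was unset on entry, empty $O$. Otherwise set $O$ to $O_0\cup\{\langle p,\bar t\rangle\}$, together with the current $O$ if the body is precise. Return $t_0$.
- *If $p\in W$:* unless $\langle p,\bar t\rangle\in P\cup O$, demand it then add it to $O$. Return $\mathrm{fresh}[\text{value of }e_0]$.

**E5.** For $F(\bar e)$, let $\bar t=\mathrm{eval}(\bar e)$ and save the heaps as $P_0,O_0$. The rest runs under $\bar x\mapsto\bar t$. Consume $\mathrm{pre}(F)$.

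- *If $F\notin W$:* produce $\mathrm{pre}(F)$. Replace $P$ by the field chunks of $P_0$ whose permissions occur in $P$, and likewise $O$ from $O_0$. Let $t'=\mathrm{eval}(\mathrm{body}(F))$, visiting $F$. Let $r=\mathrm{fresh}[Vt']$ and assume $r=t'$.
- *If $F\in W$:* set $O:=O_0$ and let $r=\mathrm{fresh}[\text{value of }\mathrm{body}(F)]$. Any further checks may be emitted, such as those of [12] for the postcondition.

In both cases set $P:=P_0$, assume $\mathrm{ax}(\mathrm{post}(F))$ under $\mathtt{result}\mapsto r$, and return $r$.

The translation $\mathrm{ax}$ does not branch or change the state. It translates literals and all operators directly, reads variables from $\gamma$, and replaces an unfolding by the translation of its inner expression. A call becomes $\mathrm{fresh}[\text{its value}]$. For $e.f$, with $t=\mathrm{ax}(e)$, it returns the value of a chunk matching $\langle f,t\rangle$, or else $\mathrm{fresh}[H(Vt,f)]$. That symbol is reused for the same $f$ and $t$ within the postcondition.

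### C.3 Produce

The procedure $\mathrm{produce}(\psi)$ discards all checks emitted inside it.

- For $?*\phi$, set $\iota$ and produce $\phi$.
- For $e$, assume $\mathrm{eval}(e)$.
- For $\mathrm{acc}(e.f)$, let $t=\mathrm{eval}(e)$ and add $\langle f,t,\mathrm{fresh}[H(Vt,f)]\rangle$ to $P$.
- For $p(\bar e)$, add $\langle p,\mathrm{eval}(\bar e)\rangle$ to $P$.
- For a conjunction, produce both parts in order.
- For a conditional, split on the evaluated condition and produce that branch.

### C.4 Consume

The procedure $\mathrm{consume}(\psi)$ saves the current state as $\sigma_E$, with $\iota$ set in $\sigma_E$ if $\psi$ is imprecise. It runs $\mathrm{take}$ on the precise part of $\psi$. If $\psi$ is imprecise, it then sets $\iota$ and empties both heaps.

The procedure $\mathrm{take}(\phi)$ evaluates expressions on copies of $\sigma_E$ with the current $g$. It returns a set $\Theta$ of permissions.

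**T1.** For $e$, evaluating to $t$: unless $g\Rightarrow t$, demand $t$ then assume $t$. Return $\emptyset$.

**T2.** For $p(\bar e)$, with arguments evaluating to $\bar t$: if a chunk of $P$ matches $\langle p,\bar t\rangle$, delete it and empty $O$. Otherwise demand $\langle p,\bar t\rangle$ then empty both heaps. Return $\{\langle p,\bar t\rangle\}$.

**T3.** For $\mathrm{acc}(e.f)$, with $e$ evaluating to $t$, the result is $\{\langle f,t\rangle\}$. A chunk $\langle f,t',u\rangle$ is an *alias* if $g\Rightarrow t=t'$ when $\iota$ is unset, or if $g\wedge t=t'$ is satisfiable when $\iota$ is set. To *purge* a heap is to delete its aliases and its predicate chunks.

- If a chunk of $P$ matches $\langle f,t\rangle$, delete the aliases from $P$ and purge $O$.
- Otherwise, if a chunk of $O$ matches, purge both heaps.
- Otherwise demand $\langle f,t\rangle$ then purge both heaps.

**T4.** For $\phi_1*\phi_2$: let $\Theta_i=\mathrm{take}(\phi_i)$, in order. If either run emitted a permission as a check, emit $\mathrm{sep}(\Theta_1,\Theta_2)$. Return $\Theta_1\cup\Theta_2$.

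**T5.** For a conditional: split on the evaluated condition and take that branch.

### C.5 Guards & Verification States

A verification state is $\mathsf{init}$, $\mathsf{final}$, or a triple $(\sigma,s,\psi)$, where $\psi$ is its *obligation*. Its guards are the runs of the middle column below. Running the right column as well gives a successor, whatever checks were emitted. To *havoc* is to rebind each variable $x$ modified by the loop body to a fresh symbol. In a guard, that symbol is annotated with $\rho(x)$.

| First statement | Guard | Continuation |
|---|---|---|
| non-final `skip` | none | none |
| `x = e` | $t=\mathrm{eval}(e)$ | $\gamma(x):=t$ |
| `x.f = e` | $t=\mathrm{eval}(e)$; consume $\mathrm{acc}(x.f)$ | add $\langle f,\gamma(x),t\rangle$ to $P$ |
| `x = alloc(S)` | none | bind $x$ to a fresh symbol; add its default field chunks to $P$ |
| `if e …` | $t=\mathrm{eval}(e)$ | split $t$; enter that branch |
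| `assert φ` | consume $?*\phi$ | produce $?*\phi$; restore the initial state except for $g$ |
| `fold p(ē)` | $\bar t=\mathrm{eval}(\bar e)$; consume $\mathrm{body}(p)$ under $\bar x\mapsto\bar t$ | add $\langle p,\bar t\rangle$ to $P$ |
| `unfold p(ē)` | $\bar t=\mathrm{eval}(\bar e)$; consume $p(\bar e)$ | produce $\mathrm{body}(p)$ under $\bar x\mapsto\bar t$ |
| `y = m(ē)` | $\bar t=\mathrm{eval}(\bar e)$; consume $\mathrm{pre}(m)$ under $\bar x\mapsto\bar t$ (†) | with $r$ fresh, produce $\mathrm{post}(m)$ under $\bar x\mapsto\bar t,\ \mathtt{result}\mapsto r$; $\gamma(y):=r$ |
| `while e invariant ψ …` | consume $\psi$ (†); havoc; produce $\psi$ (‡); $t=\mathrm{eval}(e)$ on a copy | assume $!t$ |
| final `skip` | consume the obligation | go to $\mathsf{final}$ |

The state at (†) is a *residue*. If the formula consumed there is not completely precise, the guard's set $\Theta$ consists of the permissions of all chunks of the residue. In every other case it is empty. The guard of $\mathsf{init}$ is empty.

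There are four more kinds of successor.

- From $\mathsf{init}$: the main statement, with the empty state and obligation true.
- From $\mathsf{init}$: a method body, with obligation $\mathrm{post}(m)$. Its state results from producing $\mathrm{pre}(m)$ in the empty state with fresh parameters.
- From a loop: its body, with obligation $\psi$. Its state results from clearing $\iota$ and both heaps, havocking, producing $\psi$, and assuming the condition, evaluated on a copy.
- From a loop: the same loop, with the state at (‡).

A verification state is *reachable* if a chain of successors leads to it from $\mathsf{init}$.

### C.6 Valid States

Fix $H$, $\alpha$ and $V$.

- A chunk $\langle f,t,u\rangle$ has footprint $\{(Vt,f)\}$. It is *true* if this location is in $\alpha$ and contains $Vu$.
- A chunk $\langle p,\bar t\rangle$ has the exact footprint of $\mathrm{body}(p)$ at $V\bar t$. It is *true* if that body holds.

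Permissions have the same footprints as their chunks. We write $|h|$ for a footprint, $|\Theta|$ for the union over $\Theta$, and $|\sigma|$ for the union over $P\cup O$.

A check *holds* if it is a true term, a field permission with footprint in $\alpha$, a true predicate chunk, or $\mathrm{sep}(\Theta_1,\Theta_2)$ with $|\Theta_1|\cap|\Theta_2|=\emptyset$. The checks of a guard are interpreted in the top frame.

A state is *true* if $g$ and all its chunks are true. The pair $(H,\alpha)$ *models* the state if, in addition, distinct chunks of $P$ have disjoint footprints. A frame $(\alpha,\rho,s)$ *corresponds* to a state if $(H,\alpha)$ models it and $\rho$ agrees with $V\circ\gamma$ on the domain of $\gamma$.

Number the frames of $\Gamma$ from $1$ at the bottom to $n$ at the top. Then $\Gamma$ is *validated* by $\Sigma_n$ and $V_n$ if there are reachable states $\Sigma_i=(\sigma_i,s_i,\psi_i)$ and valuations $V_i$, with $s_i$ the statement of frame $i$, such that:

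1. Frame $n$ corresponds to $\sigma_n$ under $V_n$.
2. Each frame $i<n$ is at a call or loop, and corresponds under $V_i$ to a residue of $\Sigma_i$.
3. For $i<n$, $\psi_{i+1}$ is the postcondition of that call or the invariant of that loop. For a call with argument terms $\bar t$, also $V_{i+1}(\gamma_{i+1}(\bar x))=V_i(\bar t)$.

The states $\mathsf{init}$ and $\mathsf{final}$ are validated by the verification states of the same name, when these are reachable. A state is *valid* if something validates it.

## D Soundness

### D.1 Cross-cutting Lemmas

Recall that an expression node is *safe* if it is framed, and a formula node is *safe* if it holds and is i-framed.

**Lemma 1 (Locality).** *Let $A=\lfloor n\rfloor_H$. Suppose $H'=H$ on $A$ and $\alpha\cap A\subseteq\alpha'$. Every evaluation, framing or assertion judgement about $n$ that is derivable in $(H,\alpha)$ is derivable in $(H',\alpha')$. In particular, these judgements are monotone in $\alpha$.*

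*Proof.* Induct on the derivation, for all $\alpha$ and $\alpha'$. A rule about $n$ inspects the heap and permissions directly only at the location that $n$ carries. Its premises concern $n$ or its descendants, whose footprints lie in $A$. Only the assertion rule for $*$ changes the permission set. There, replace each part $\alpha_i$ by $\alpha_i\cap\alpha'$. ∎

**Lemma 2 (Safe nodes).** *In any $(H,\alpha)$:*

- *(a) A specification that holds is safe, and a safe expression has a value.*
- *(b) Every descendant of a safe node $n$ is safe, and $\lfloor n\rfloor_H\subseteq\alpha$.*
- *(c) If $n$ is safe and $H'=H$ on $\lfloor n\rfloor_H$, then $\lfloor n\rfloor_{H'}=\lfloor n\rfloor_H$.*
- *(d) A safe formula is e-framed.*

*Proof.* (a) A precise specification that holds is i-framed by definition. An imprecise one is e-framed, hence i-framed. The second claim follows by induction on the expression, using (F1) for calls.

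(b) It suffices to show that a safe node has safe children and carries no location outside $\alpha$. The body of a safe predicate instance is a specification that holds, so (a) applies. The body of a safe call is framed by (F1). The parts of a safe conjunction hold in $\alpha$ by monotonicity. Every other case is part of the definitions.

(c) The children and location of each node reached from $n$ are determined by the values of its expression children. These values exist by (a) and (b), and are the same in $H'$ by Lemma 1.

(d) We show that a formula which holds in some $\beta\subseteq\alpha$ and is i-framed in $\alpha$ is e-framed in $\alpha$. Induct on the derivation that it holds. The two framing notions differ only at a predicate instance. Its body holds in $\beta$ by a subderivation, so it holds in $\alpha$ and is i-framed there by (a). The induction hypothesis applies to it. ∎

Say that $(H',\alpha')$ *preserves* a set $A$ if $A\subseteq\alpha'$ and $H'=H$ on $A$.

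**Lemma 3 (Footprints).**

- *(a) If a specification $\psi$ holds in $(H,\alpha)$, then $\lfloor\psi\rfloor_H\subseteq\alpha$, and $\psi$ holds with the same footprint in every pair that preserves $\lfloor\psi\rfloor_H$. Hence $\max(\psi,\alpha)$ is a subset of $\alpha$ in which $\psi$ holds.*
- *(b) If $(H,\alpha)$ models $\sigma$, then $|\sigma|\subseteq\alpha$, and every pair that preserves $|\sigma|$ models $\sigma$.*

*Proof.* Part (a) combines Lemmas 1 and 2(a)–(c). For (b), apply (a) to each predicate chunk. The claim for field chunks is immediate. ∎

### D.2 Evaluation & Produce

The following facts are read off the procedures.

- The path condition only grows.
- Each of eval, produce and consume restores $\gamma$ and $W$. Hence $W=\emptyset$ in every reachable verification state.
- Evaluation leaves $P$ unchanged, and consume only deletes chunks.
- Chunks enter $O$ only when $\iota$ is set, and $\iota$ is cleared or restored only together with $O$.

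By the last fact, $O$ is empty whenever $\iota$ is unset, in every state arising from $\mathsf{init}$. We consider only states with this property. Within a run, $V$ denotes the corresponding valuation.

**Lemma 4 (Existence).** *From any state, valuation and heap, each of eval, produce and consume has a faithful run on any input.*

*Proof.* At each split, take the side that the valuation built so far makes true. The other case distinctions are exhaustive, so only termination is in question. Inline take into consume, and order calls lexicographically by:

1. the number of predicate and function names outside $W$;
2. the largest number of a function occurring in the input;
3. the size of the input, counting the formula $e$ as larger than the expression $e$.

A call on a body lowers the first component. A call on a function's precondition keeps the first and lowers the second, by (F2). Every other call is on a subterm with the same $W$. The translation $\mathrm{ax}$ is structurally recursive. ∎

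**Lemma 5 (Safe inputs yield true facts).** *Fix $(H,\alpha)$. Consider a faithful run of eval, produce, consume or take on a safe input, from a true state. For take, suppose $\sigma_E$ is true as well.*

- *(a) Every state of the run is true, and the term returned by $\mathrm{eval}(e)$ has the value of $e$.*
- *(b) If the run is $\mathrm{produce}(\psi)$ from a state $\sigma$ modelled by $(H,\alpha)$, and $\psi$ holds in $\alpha\setminus|\sigma|$, then the final state is modelled too.*

*Proof.* (a) Every heap in the run consists of initial chunks and chunks created earlier in the run. It therefore suffices to show that each created chunk and each assumed term is true, and that returned terms have the right values.

Induct on the run, following the procedure in order. Each nested call is on a descendant of the input, or on the input itself when consume calls take. Indeed, argument terms have the right values by induction, and a faithful split selects the operand or branch that concrete evaluation selects. By Lemma 2(b), the induction hypothesis applies to every nested call. Terms assumed by splits are true by faithfulness, and E1 and E2 mirror concrete evaluation. The remaining steps are these.

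- *E3.* A matching chunk is true, and its receiver has the value $Vt$ because $g$ is true. Its value term therefore denotes $H(Vt,f)$. A fresh symbol denotes this by its annotation. The new chunk is true because $e.f$ is framed.
- *E4.* The chunk $\langle p,\bar t\rangle$ is true because $p(\bar e)$ holds. The result has the value of $e_0$, by induction or by annotation. That value exists by Lemma 2(a).
- *E5.* Likewise $Vr$ is the value of the body, and $r=t'$ is true when assumed. By induction on $e$, if $e$ has a value then $\mathrm{ax}(e)$ has that value. Field reads are as in E3, calls hold by annotation, and a short-circuited operand does not affect the value of the term. So $\mathrm{ax}(\mathrm{post}(F))$ is true by (F1).
- *Produce and take.* The term assumed for a formula $e$ is true because $e$ holds. The chunk created for $\mathrm{acc}(e.f)$ or $p(\bar e)$ is true because that formula holds.

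(b) Only separation remains. We claim that if $\psi$ holds in $\beta$, the chunks that the run adds to $P$ have pairwise disjoint footprints inside $\beta$. Induct on $\psi$, recalling that evaluation leaves $P$ unchanged. The claim is immediate for $e$ and $\mathrm{acc}(e.f)$, and follows from Lemma 3(a) for $p(\bar e)$. The parts of a conjunction hold in disjoint subsets of $\beta$. A conditional or $?*\phi$ passes to its selected subformula. Now take $\beta=\alpha\setminus|\sigma|$. ∎

### D.3 Consume

**Lemma 6 (Checks imply safety).** *Let $(H,\alpha)$ model $\sigma$, with $W=\emptyset$. Consider a faithful run of eval or consume from $\sigma$ to $\sigma'$ whose checks hold in $(H,\alpha)$. Then the input is safe and $(H,\alpha)$ models $\sigma'$. A consumed formula holds in $\alpha\setminus|\sigma'|$.*

*Proof.* We induct on the run, together with the following claim about $\mathrm{take}(\phi)$. Under the same hypotheses, with $\sigma_E$ also modelled, the footprint $A$ of the returned set satisfies:

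- (i) $\phi$ is i-framed in $\alpha$ and holds in $A$;
- (ii) $A\subseteq\alpha\setminus|\sigma'|$;
- (iii) $A\subseteq|\sigma|$, unless the run emitted a permission as a check.

Items (i) and (ii) make $\phi$ safe. Once an input is known to be safe, Lemma 5(a) shows that $\sigma'$ is true and that any returned term has the right value. Since $P$ has not grown, $\sigma'$ is then modelled. We can thus apply the induction hypothesis to consecutive nested calls. No demand whose check is kept has failed, since $\bot$ never holds.

*Evaluation.*

- E1 and E2 follow from the induction hypothesis and faithfulness.
- In E3, the location is in $\alpha$, by the matching chunk or by the check.
- In E4, $p\notin W$. By induction $p(\bar e)$ is safe, and it holds outside the footprint of the state left by consume. So does its body, which is safe by Lemma 2(b). By Lemma 5(b), the state after produce is modelled. The visited set is then empty again, by (C2), so $e_0$ is framed by induction.
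- In E5, the arguments and the precondition are safe by induction. This is what it means for the call to be framed.

*Take.* The expressions evaluated are framed by induction, which gives i-framing. For the rest:

- In T1, $A=\emptyset$. The term $t$ is true, either because $g$ implies it or because it is checked.
- In T2, $\langle p,\bar t\rangle$ is true, by the matching chunk or by the check. Lemma 3(a) gives (i) and $A\subseteq\alpha$. A matching chunk has footprint $A$, and only other chunks of $P$ remain, which avoid $A$. Without a match, a permission is emitted and no chunks remain.
- In T3, $A=\{(Vt,f)\}$. It is the footprint of a matching chunk or of a checked permission, which gives (i), (iii) and $A\subseteq\alpha$. When $\iota$ is set, a purged heap avoids $A$, because $V$ witnesses that any field chunk at this location is an alias. When $\iota$ is unset, $O$ is empty and the first alternative applies. In the first alternative, the matching chunk is an alias and is deleted, and the other chunks of $P$ avoid $A$ by separation.
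- In T4, let $A_1,A_2$ be the two footprints and $\sigma_1$ the intermediate state, so that $|\sigma'|\subseteq|\sigma_1|\subseteq|\sigma|$. If a permission was emitted, the sep check makes $A_1$ and $A_2$ disjoint. Otherwise $A_2\subseteq|\sigma_1|$ by (iii), and $A_1$ avoids $|\sigma_1|$ by (ii). In both cases (i)–(iii) follow for $A_1\cup A_2$.
- T5 follows from the induction hypothesis and faithfulness.

*Consume.* For a precise formula, use (i), (ii) and monotonicity. For $?*\phi$, the safe formula $\phi$ is e-framed by Lemma 2(d). Hence $?*\phi$ holds in $\alpha$, and $|\sigma'|=\emptyset$. ∎

### D.4 Progress & Preservation

**Lemma 7 (One step).** *Let $\Gamma$ be validated by $\Sigma$ and $V$. Let $\Sigma\rightharpoonup\sigma',R,\Theta$ be a faithful guard whose checks hold. Then $g(\sigma')$ is true, and $\Gamma$ has a step with exclusion frame $|\Theta|$. If $\Gamma$ is reachable, every such step leads to a valid state.*

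*Proof.* From $\mathsf{init}$, the step leads to the main frame, which the empty state validates. Otherwise let $(\alpha,\rho,s)$ be the top frame. Lemmas 2(a), 4, 5 and 6 give three facts.

- **(Ev)** An expression evaluated by the guard is framed and has the value of its term. The state stays modelled.
- **(Co)** A formula consumed by the guard holds in $\alpha\setminus|\tau|$, where $\tau$ is the resulting state. That state is modelled.
- **(Pr)** If $(H,\beta)$ models $\tau$ and a specification holds in $\beta\setminus|\tau|$, it can be produced faithfully from $\tau$. Every such run ends in a state modelled by $(H,\beta)$.

A guard is a sequence of evaluations and consumes, apart from the havoc and produce in a loop guard. There the store still agrees with $\rho$, and (Co) supplies the hypothesis of (Pr). Hence $g(\sigma')$ is true.

*Suspended frames.* For validity we use three properties of reachable run-time states.

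- The permission sets of distinct frames are disjoint. By Lemma 3(a), a frame passes on only permissions that it has, and allocated locations are fresh.
- The frame above a loop agrees with the loop's frame on all variables that the loop body does not modify.
- The frame above a call does not modify the method's parameters.

The last two hold because a frame executes only the body with which it was pushed.

A step writes only to fresh locations or to locations of the top frame. By Lemma 3(b), frames that stay suspended still correspond to their residues. Condition 3 of validity also persists for them, since the successors chosen below keep each surviving frame's obligation and parameter terms. It remains to show that the step is enabled, and to treat the frames it changes.

*Skip, variable assignment and conditional.* A non-final `skip` changes nothing. The other two are enabled by (Ev). The successor binds the variable to a term with the right value, or splits in the direction taken.

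*Allocation.* Let the fresh symbol denote the new object. The old state stays modelled by Lemma 3(b). The new chunks are true, and their locations are distinct and lie outside the old $\alpha$.

*Field assignment.* By (Ev) and (Co), the step is enabled and the target lies in $\alpha\setminus|\sigma'|$. By Lemma 3(b), $\sigma'$ is modelled after the write. The added chunk is true and disjoint from the others.

*Assert.* The step is enabled by (Co). By (Pr), the continuation ends with a true path condition. The rest of the state is restored.

*Fold and unfold.* These are always enabled. By (Co), the predicate body holds in $\alpha\setminus|\sigma'|$. For fold, the new chunk is therefore true, and it avoids $|\sigma'|$ by Lemma 3(a). For unfold, apply (Pr).

*Handing over permissions.* For a call or loop, let $\psi$ be the formula consumed and $\tau$ the residue. Put $X=|\Theta|$ and $\alpha'=\max(\psi,\alpha\setminus X)$. By (Co), $\psi$ holds in $\alpha\setminus|\tau|$. There are two cases.

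- If $\psi$ is completely precise, then $X=\emptyset$ and $\alpha'=\lfloor\psi\rfloor_H$.
- Otherwise $X=|\tau|$ and $\alpha'=\alpha\setminus|\tau|$.

In both cases, $\psi$ holds in $\alpha\setminus X$. By Lemma 3(a), it also holds in $\alpha'$, and $\alpha'\subseteq\alpha\setminus|\tau|$. With (Ev), this enables the step. If a frame is pushed, the suspended frame has permissions $\alpha\setminus\alpha'$, and corresponds to $\tau$ by Lemma 3(b).

*Call.* Let the callee's fresh parameters denote the argument values. Apply (Pr) to the empty state with $\beta=\alpha'$. This gives a reachable entry state, with obligation $\mathrm{post}(m)$, to which the new frame corresponds.

*Loop.* If the condition is false, the state at (‡) is modelled and $!t$ is true, so the successor corresponds to the frame. If it is true, clear the flag and heaps, havoc with the current values, and apply (Pr) with $\beta=\alpha'$. The resulting state is also true in $(H,\alpha)$, where the condition is framed. By Lemmas 4 and 5(a), applied in $(H,\alpha)$, evaluating the condition faithfully gives a true term and a true path condition. Since the evaluation is on a copy, assuming this term gives a state for the body that is still modelled by $(H,\alpha')$.

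*Final skip.* If there is no frame below, both executions move to $\mathsf{final}$. Otherwise, by (Co), the obligation $\psi$ holds in $\alpha$. By condition 3 of validity, this enables the step.

Let $\alpha_0$ be the permissions of the frame below, and $\tau$ its residue. Work with that frame's valuation, and put $\beta=\alpha_0\cup\max(\psi,\alpha)$. By Lemma 3(b), $(H,\beta)$ models $\tau$ and $|\tau|\subseteq\alpha_0$. Since $\alpha_0$ and $\alpha$ are disjoint, Lemma 3(a) shows that $\psi$ holds in $\beta\setminus|\tau|$ in the environment $\rho$.

- For a call, let $r$ denote $\rho(\mathtt{result})$. By condition 3, the bindings $\bar x\mapsto\bar t,\ \mathtt{result}\mapsto r$ agree with $\rho$. Apply (Pr) and bind $y$ to $r$.
- For a loop, havoc with the values in $\rho$. The other variables are unchanged, so the store agrees with $\rho$. Apply (Pr) to reach (‡).

In each case we have extended the run that gave $\tau$ to a successor of the lower frame's verification state. The resumed frame corresponds to that successor. ∎

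**Proof of Theorems 1 and 3.** By (C1), every term assumed by a split of the guard is a conjunct of $g(\sigma')$. Since $g(\sigma')$ is true, the guard is faithful. Apply Lemma 7. ∎

**Proof of Theorem 2.** A guard is a finite sequence of procedure calls, so Lemma 4 gives a faithful one. If its checks hold, Lemma 7 shows that its path condition is true. ∎
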